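\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern,microtype,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bH}{\mathbf{H}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Worst-Case Limits of Dimension Reduction in a\\
Multiscale Volatility Model with Block Observations}
\author{Claude}
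\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a filter on the slow state alone can reproduce the full filter in a scalar slow--fast volatility model observed through noisy logarithmic block averages. The model includes a localized instance of that of Zhang and Zhou. Its slow factor is Brownian, and its fast factor is an Ornstein--Uhlenbeck process started in equilibrium, with a speed that depends on the slow state. The error is expected total variation on a finite horizon, in the worst case over the initial slow law. Let $\varepsilon$ be the fast time scale and $\delta$ the block length, with $\varepsilon^a\le\delta\ll1$ for a fixed $a\in(0,1)$. Over all time-homogeneous recursions that apply a positive kernel and normalize, with no regularity assumed, the least error has order $\varepsilon^2\delta^{-3/2}$. Over those that predict and then multiply by a terminal-state likelihood, it has order $\delta+\varepsilon^2\delta^{-3/2}$. The best accuracy in the second class is therefore $\varepsilon^{4/5}$, and an explicit filter attains it at $\delta\asymp\varepsilon^{4/5}$.
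\end{abstract}

\section{Introduction}

Volatility models often combine a persistent factor with a rapidly mean-reverting one, while the data consist of variance estimates over successive blocks of time. When only the persistent factor is of interest, one would like to filter it without carrying the fast factor along. Zhang and Zhou \cite{ZZ} prove that an averaged filter does this with vanishing error. Such a filter has many adjustable parts: its dynamics, its observation map, its noise law and the block length. We ask how much accuracy can be gained by adjusting all of them.

Consider a slow factor $X$ and a fast factor $Y$ solving
\begin{equation}
  \dd X_t=\dd W^X_t,\qquad
  \dd Y_t=-\varepsilon^{-1}\kappa(X_t)Y_t\dd t+\sqrt{2\kappa(X_t)/\varepsilon}\dd W^Y_t,
  \label{eq:signal}
\end{equation}
with $X_0\sim\nu$ and $Y_0\sim\mathcal N(0,1)$. On the block $I_k:=(t_{k-1},t_k]$, where $t_k:=k\delta$, we observe
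\begin{equation}
  Z_k=H_k+\delta^{-1/2}\xi_k,\qquad
  H_k:=\log\Bigl(\frac1\delta\int_{I_k}e^{h(X_t)+Y_t}\dd t\Bigr).
  \label{eq:obs}
\end{equation}
The $\xi_k$ are standard normal, and $X_0,Y_0,W^X,W^Y,\xi_1,\xi_2,\dots$ are independent. The functions $h$ and $\kappa>0$ are smooth and constant near $\pm\infty$. We assume that $h$ is not constant and that the two limiting values of $\kappa$ differ (Assumption~\ref{ass}).

This family contains a localized system of \cite{ZZ}; see Remark~\ref{rem:embed}. For that system, \cite[Theorem~3.1 and Remark~3.15]{ZZ} bound the expected bounded-Lipschitz error of the averaged filter by a multiple of
\[
  \sqrt{\varepsilon/\delta}+\sqrt\delta+(\varepsilon/\delta)^{1/5}.
\]
This is at best of order $\varepsilon^{1/7}$. Balancing the first two terms leads Zhang and Zhou to the window $\delta\asymp\sqrt\varepsilon$.

We compare the slow marginal of the full filter with two classes of approximations.
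\begin{enumerate}
  \item[(1)] \emph{Reduced filters.} At each step one applies a positive kernel on the slow state space, chosen as a function of the current observation, and normalizes. The rule may depend arbitrarily on $\varepsilon$ and $\delta$, but not on the step number or the initial law.
  \item[(2)] \emph{Terminal-state filters.} These are the reduced filters whose kernel is a Markov prediction followed by multiplication by a function of the new state and the observation. The filter of \cite{ZZ} is one of them.
\end{enumerate}
Only measurability is required of the kernels. Let $\cE$ be the expected total variation error on a finite horizon, maximized over the initial slow law $\nu$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor}) is that, for fixed $a\in(0,1)$ and $\varepsilon^a\le\delta\ll1$,
\[
  \inf_{\text{reduced}}\cE\asymp\frac{\varepsilon^2}{\delta^{3/2}},
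  \qquad
  \inf_{\text{terminal-state}}\cE\asymp\delta+\frac{\varepsilon^2}{\delta^{3/2}}.
\]
At $\delta=\sqrt\varepsilon$ these orders are $\varepsilon^{5/4}$ and $\varepsilon^{1/2}$. Over the whole range $\varepsilon\ll\delta\ll1$, the least error of a terminal-state filter has order $\varepsilon^{4/5}$, and it is reached only when $\delta\asymp\varepsilon^{4/5}$.

The main difficulty is the lower bound $\varepsilon^2\delta^{-3/2}$. An arbitrary kernel can store information about past observations in the fine structure of its output, and for a single initial law it can do so almost perfectly (Remark~\ref{rem:prior}). Moreover, the discrepancy that we exploit has size only $\varepsilon^2/\delta$ in one step, so it has to be accumulated over many steps. The proof has three parts.
\begin{enumerate}
  \item[(i)] \emph{Dependence across a block boundary.} Freeze the slow state and cut the observation sequence in two. The true log-likelihood fails to be additive by a multiple of $\varepsilon^2/\delta$ times the product of the two normalized observations next to the cut (Lemma~\ref{lem:cut}).
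  \item[(ii)] \emph{Accuracy forces regularity.} For a reduced filter with small worst-case error $\zeta$, started from a widely spread law, the corresponding failure of additivity depends on the observation after the cut only at order $\zeta\sqrt\delta$ (Lemma~\ref{lem:insert}).
  \item[(iii)] \emph{Exchanging neighbouring observations.} We exchange about $\delta^{-1/2}$ adjacent pairs, in such a way that the sequence remains typical. This moves the true posterior odds by order $\varepsilon^2\delta^{-3/2}$, and the reduced odds cannot follow.
\end{enumerate}

For continuous observations, convergence of the homogenized filter was proved by Park, Sowers and Namachchivaya \cite{PSN}. Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} obtained the rate $\sqrt\varepsilon$, and Beeson, Namachchivaya and Perkowski \cite{BNP} treated correlated noise. Papanicolaou \cite{Pap} derived, at a fixed sampling interval, an averaged filter whose likelihood depends on both endpoints of a block. That filter has the form (1), and he points out that the blocks must be long enough for the fast factor to relax. These works, like \cite{ZZ}, give convergence results for one particular reduced filter. Berry and Harlim \cite{BH} do optimize the reduced model: in a linear system where only the slow variable is observed, they match the steady-state filter to order $\varepsilon^2$. In \eqref{eq:obs} the fast factor enters the observations, and this is what creates the obstruction.

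Lower bounds for reducing finite hidden Markov models have been derived from Hankel singular values \cite{KS}; see \cite{Gei} for a survey of information-theoretic reduction of Markov chains. Bounds based on rank do not apply to kernels on $\R$. We know of no earlier sharp bound over all reduced recursions for a multiscale filter. The order $\delta$ in our second upper bound is the familiar order of Picard's discretization \cite{Pic,CKO}.

We borrow several tools. The Hellinger comparison of block observations and the Bayes quotient inequality are used as in \cite{ZZ}. Gaussian interpolation goes back to Slepian \cite{Sle}. The failure of additivity in (i) is the defect of a quasimorphism, and the sum of products of neighbours resembles Brooks's counting functions \cite{Bro}. Step (iii) is in the spirit of Chatterjee's coupling method for lower bounds on fluctuations \cite{Cha}.

\paragraph{Notation and Conventions.}
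Throughout, $0<\varepsilon\le\delta\le1$ and
\[
  \theta:=\delta/\varepsilon,\qquad \eta:=\varepsilon^2/\delta=\delta/\theta^2 .
\]
We work with the normalized observations $z_k:=\sqrt\delta Z_k$. A \emph{word} is a nonempty finite sequence of real \emph{letters}, and $uv$ denotes concatenation. A \emph{prior} is a probability measure on $\R$. We write $\gamma:=\mathcal N(0,1)$. Under $Q$ the letters are independent with law $\gamma$, and all densities of words are taken with respect to $Q$. For functions of words, $\|\cdot\|_p$ is the norm of $L^p(Q)$. We set $\|\mu\|_{\TV}:=\sup_{|\varphi|\le1}|\mu(\varphi)|$. Constants may depend on $h,\kappa$, the horizon $T$ and fixed exponents, but not on $\varepsilon,\delta$, priors, slow paths or filters.

\paragraph{Organization of the Paper.}
Section~\ref{sec:setup} defines the filters and proves the basic estimates. Section~\ref{sec:main} states the main theorem, analyses the dependence between blocks and the terminal-state likelihoods, and then proves the general lower bound. Section~\ref{sec:discussion} discusses the scope of the result.

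\section{Mathematical Setup and Reduced Filtering Formulation}
\label{sec:setup}

\subsection{Block Observation Model and Full Filter}

\begin{assumption}\label{ass}
The functions $h,\kappa:\R\to\R$ are smooth, $\kappa_0:=\inf\kappa>0$, and both are constant on $(-\infty,-2]$ and on $[2,\infty)$. Moreover, $h$ is not constant and $\kappa(2)\ne\kappa(-2)$.
\end{assumption}

This assumption is in force throughout.

\begin{remark}[Relation to the model of Zhang and Zhou]\label{rem:embed}
In \cite{ZZ}, take scalar factors, unit loadings, $R_\delta=1/\delta$ and $\sigma_X=1$. Take a smooth slow drift that vanishes on $[-2,2]$ and equals $-x$ for $|x|\ge3$, and take the fast equation in \eqref{eq:signal} with speed $2+\tanh x$. Their coefficient hypotheses then hold. Their localization at radius $1$ composes all coefficients with a smooth odd map $\psi_1:\R\to[-2,2]$, which is the identity on $[-1,1]$ and a positive constant on $[2,\infty)$. The result is \eqref{eq:signal}--\eqref{eq:obs} with $h=\psi_1$ and $\kappa=2+\tanh\psi_1$, and Assumption~\ref{ass} holds.
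\end{remark}

Given a continuous slow path $\bx$, put $\Gamma_t:=\varepsilon^{-1}\int_0^t\kappa(\bx_s)\dd s$. Then
\begin{equation}
  Y_t=e^{-\Gamma_t}Y_0+\int_0^te^{-(\Gamma_t-\Gamma_s)}\sqrt{2\kappa(\bx_s)/\varepsilon}\dd W^Y_s
  \label{eq:Y}
\end{equation}
is a centered Gaussian Markov process with covariance $e^{-|\Gamma_t-\Gamma_s|}$. Two consequences will be used repeatedly. First, $Y_t$ has law $\gamma$ independently of the whole slow path. Second, the time reversal of $Y$ on an interval has the law of the fast process for the reversed slow path. We write $H_k(\bx)$ to display the slow path, and $H_k^y$ when $Y_0$ is replaced by $y\in\R$.

For a word $w=(z_1,\dots,z_l)$ and $\ba\in\R^l$, define
\[
  G(z,a):=e^{\sqrt\delta az-\delta a^2/2},\qquad
  L(\ba;w):=\prod_{k=1}^lG(z_k,a_k),\qquad
  |\ba|_\delta^2:=\delta\sum_{k=1}^la_k^2 .
\]
With $\bH:=(H_1,\dots,H_l)$, the unnormalized kernel of the full filter is
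\[
  \sS(w)(x,\mathrm dx'):=\E\bigl[L(\bH;w)\mathbf 1_{\{X_{t_l}\in\mathrm dx'\}}\mid X_0=x\bigr].
\]
Under the prior $\nu$, the observations have density $s_\nu(w):=\nu\sS(w)1$. The conditional law of $X_{t_l}$ given them is $\pi^\nu(w):=\nu\sS(w)/s_\nu(w)$.

\subsection{Reduced Filters and the Error Criterion}

A \emph{reduced filter} is a family of positive kernels $K(z)(x,\mathrm dx')$ on $\R$, jointly measurable in $(x,z)$, such that $0<\nu K(z)1<\infty$ for every $z$ and every prior $\nu$. We put
\[
  K(w):=K(z_1)\cdots K(z_l),\qquad m_\nu(w):=\nu K(w)1,\qquad
  \bar\pi^\nu(w):=\nu K(w)/m_\nu(w).
\]
Its error on the horizon $T$ is
\begin{equation}
  \cE(K):=\sup_\nu\ \max_{1\le l\le T/\delta}\int_{\R^l}\|\pi^\nu(w)-\bar\pi^\nu(w)\|_{\TV}\,s_\nu(w)\,Q(\mathrm dw).
  \label{eq:error}
\end{equation}
We call $K$ a \emph{terminal-state filter} if $K(z)(x,\mathrm dx')=\tilde P(x,\mathrm dx')\tilde g(x',z)$ for a Markov kernel $\tilde P$ and a measurable $\tilde g\ge0$. The filter of \cite{ZZ} uses the Brownian kernel $\tilde P=P_\delta$ and $\tilde g(x',z)=G(z,h(x')+\frac12)$.

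Two filters will attain our bounds. Let
\[
  g(x,z):=\E\,G\bigl(z,H_1(\bx\equiv x)\bigr),\qquad
  \hat g(x,x',z):=\E[G(z,H_1)\mid X_0=x,\ X_\delta=x'],
\]
and define
\begin{equation}
  K^*(z)(x,\mathrm dx'):=P_\delta(x,\mathrm dx')\hat g(x,x',z),\qquad
  K^\circ(z)(x,\mathrm dx'):=P_\delta(x,\mathrm dx')g(x',z).
  \label{eq:optimal}
\end{equation}
Thus $K^*$ is the exact filter of the model in which $Y$ is redrawn from $\gamma$ at the start of each block. The terminal-state filter $K^\circ$ uses the exact law of one observation with the slow state frozen. Both are admissible because $0<G(z,a)\le e^{z^2/2}$.

\subsection{Block and Likelihood Estimates}

Define
\[
  \chi(y):=\int_0^1\frac{e^{ys-s^2/2}-1}{s}\dd s .
\]
The generating function of the Hermite polynomials gives $\gamma(\chi)=0$ and $\gamma(\chi^2)=\sum_{j\ge1}1/(j^2j!)>0$.

\begin{lemma}\label{lem:block}
Fix a slow path $\bx$, a block $k$ and $p\ge1$.
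\begin{enumerate}
\item[\textup{(a)}] $\E e^{H_k^2/4}+\E e^{(H_k^0)^2/4}\le C$, and $|H_k^y-H_k^0|\le|y|$.
\item[\textup{(b)}] For a bounded continuous path $\bb$, the map $\lambda\mapsto H_k(\bx+\lambda\bb)$ is $C^2$ in $L^p$, and $\|\partial_\lambda^jH_k\|_{L^p}\le C_p\|\bb\|_\infty^j$ for $j=1,2$.
\item[\textup{(c)}] $\|\partial_yH_k^y\|_{L^p}\le C_pe^{2|y|}\theta^{-1}e^{-\kappa_0\theta(k-1)}$.
\item[\textup{(d)}] If $\bx\equiv x$, then $\E H_1\to h(x)+\frac12$ and $\theta\,\E\,\partial_yH_1^y\to\chi'(y)/\kappa(x)$ as $\theta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V_t:=h(\bx_t)+Y_t$ and $A:=\delta^{-1}\int_{I_k}e^{V_t}\dd t$.

(a) Whether $Y_0\sim\gamma$ or $Y_0=0$, the variable $Y_t$ is centered Gaussian with variance at most one. For $|r|\ge1$, Jensen's inequality gives $\E A^r\le\exp(|r|\|h\|_\infty+r^2/2)$. Hence $\Prob(|\log A|>\|h\|_\infty+r)\le2e^{-r^2/2}$ for $r\ge1$. The last assertion follows from \eqref{eq:Y}.

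(b) For $s\le t$ we have $\Gamma_t-\Gamma_s\ge\kappa_0(t-s)/\varepsilon$ and $|\partial_\lambda^j(\Gamma_t-\Gamma_s)|\le C\|\bb\|_\infty^j(t-s)/\varepsilon$. By \eqref{eq:Y}, $\partial^j_\lambda Y_t$ is therefore centered Gaussian with variance at most
\[
  C\|\bb\|_\infty^{2j}\Bigl(\sup_{r\ge0}(1+r)^4e^{-2\kappa_0r}+\int_0^\infty(1+r)^4e^{-2\kappa_0r}\dd r\Bigr).
\]
All moments of $e^{V_t}$ and $A^{-1}$ are bounded, so the chain rule and H\"older's inequality give the claim.

(c) When $Y_0=y$, we have $\partial_yH_k^y=A^{-1}\delta^{-1}\int_{I_k}e^{V_t-\Gamma_t}\dd t$. The $L^{2p}$ norms of $A^{-1}$ and $e^{V_t}$ are at most $C_pe^{|y|}$, and $\Gamma_t\ge\kappa_0t/\varepsilon$.

(d) Use the time $r=t/\varepsilon$ and write $\kappa=\kappa(x)$. By ergodicity, $A\to e^{h(x)+1/2}$ in probability from any initial state. The moment bounds above give uniform integrability. This proves the first limit and shows that the second equals
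\[
  e^{-1/2}\int_0^\infty e^{-\kappa r}\exp\Bigl(ye^{-\kappa r}+\frac{1-e^{-2\kappa r}}2\Bigr)\dd r
  =\frac1\kappa\int_0^1e^{ys-s^2/2}\dd s=\frac{\chi'(y)}\kappa .\qedhere
\]
\end{proof}

We next record some Gaussian bounds. Since $G(z,a)=e^{z^2/2}e^{-(z-\sqrt\delta a)^2/2}$,
\begin{equation}
  |\partial_a^jG(z,a)|\le C\delta^{j/2}e^{z^2/2},\qquad j=1,2.
  \label{eq:Gpoint}
\end{equation}
In particular $s_\nu(z)$ and $g(x,z)$ equal $1+O(\sqrt\delta)$ for $|z|\le1$. If $q:=\E\,G(\cdot,H_k(\bx))$ for some slow path, Jensen's inequality gives $q(z)\ge ce^{-C|z|}$. By Cauchy--Schwarz,
\begin{equation}
  \|q^{-1/2}\partial_a^jG(\cdot,a)\|_2\le C\|\partial_a^jG(\cdot,a)\|_4\le C\sqrt\delta\,e^{C\delta a^2},\qquad j=1,2.
  \label{eq:Gone}
\end{equation}
The derivative of $L$ in the direction $\dot\ba$ is $DL(\ba)\dot\ba=L(\ba)\sum_k\sqrt\delta\,\dot a_k(z_k-\sqrt\delta a_k)$. Gaussian integration gives
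\begin{equation}
  \|L(\ba)^{\pm1}\|_p\le e^{C_p|\ba|_\delta^2},\qquad
  \|DL(\ba)\dot\ba\|_p\le C_p|\dot\ba|_\delta\,e^{C_p|\ba|_\delta^2}.
  \label{eq:L}
\end{equation}
Finally, suppose $l\delta\le\tau$ and $M\tau\le1/8$. Jensen's inequality over the blocks and Lemma~\ref{lem:block}(a) give
\begin{equation}
  \E e^{M|\bH|_\delta^2}\le\max_k\E e^{M\tau H_k^2}\le C,\qquad
  \E e^{M|\bH^y|_\delta^2}\le Ce^{2M\tau y^2}.
  \label{eq:exp}
\end{equation}

\begin{lemma}\label{lem:lik}
For every $p\ge1$ there is $\tau>0$ such that, for all priors $\nu$ and all word lengths at most $\tau/\delta$,
\[
  \|s_\nu\|_p+\|1/s_\nu\|_p\le C_p,\qquad
  \|s_\nu(zv)-s_\nu(v)\|_p\le C_p\sqrt\delta ,
\]
where $z$ is a single letter. The first bound also holds for the density $\E L(\bH(\bx))$ of the observations given a slow path $\bx$.
\end{lemma}

\begin{proof}
We have $s_\nu=\E L(\bH)$ and $1/s_\nu\le\E[L(\bH)^{-1}]$, and likewise for a fixed path. The first bound follows from Minkowski's inequality, \eqref{eq:L} and \eqref{eq:exp}.

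For the second, let $\bH'$ be the block functionals built from the slow path $X'_t:=X_{t+\delta}-X_\delta+X_0$, the initial fast state $Y_\delta$, and the noise $W^Y_{\delta+\cdot}-W^Y_\delta$. These three inputs have the joint law of $(X,Y_0,W^Y)$. Hence $s_\nu(v)=\E L((0,\bH');zv)$. The paths $X'$ and $X_{\delta+\cdot}$ differ by the constant $X_0-X_\delta$. Lemma~\ref{lem:block}(b), applied conditionally on $X$, gives $\E|H'_k-H_{k+1}|^2\le C\delta$. Thus $\E|\bH-(0,\bH')|_\delta^2\le C\delta$. Integrate the derivative bound in \eqref{eq:L} along the segment between these two vectors, and apply Cauchy--Schwarz and \eqref{eq:exp}.
\end{proof}

\section{Optimal Accuracy of Reduced Filters}
\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}[Lower and upper bounds for reduced filters]\label{thm:main}
Consider the model \eqref{eq:signal}--\eqref{eq:obs} with $Y_0\sim\gamma$, under Assumption~\ref{ass}, and the worst-case error \eqref{eq:error}. Fix $T>0$ and $\beta\in(\frac12,1)$. There are $c,C,\delta_0,\theta_0>0$ such that the following hold whenever $\theta_0\varepsilon\le\delta\le\delta_0$.
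\begin{enumerate}
\item[\textup{(a)}] Every reduced filter satisfies $\cE(K)\ge c\min\{\varepsilon^2\delta^{-3/2},\,\delta^\beta\}$.
\item[\textup{(b)}] Every terminal-state filter also satisfies $\cE(K)\ge c\,\delta$.
\item[\textup{(c)}] The filters \eqref{eq:optimal} satisfy
\[
  \cE(K^*)\le C\varepsilon^2\delta^{-3/2},\qquad
  \cE(K^\circ)\le C\bigl(\delta+\varepsilon^2\delta^{-3/2}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp rates and the optimal window]\label{cor}
In the setting of Theorem~\ref{thm:main}, fix $a\in(0,1)$. For all sufficiently small $\delta$ and all $\varepsilon$ with $\varepsilon^a\le\delta$,
\[
  \inf_{K\ \mathrm{reduced}}\cE(K)\asymp\varepsilon^2\delta^{-3/2},\qquad
  \inf_{K\ \text{\rm terminal-state}}\cE(K)\asymp\delta+\varepsilon^2\delta^{-3/2}.
\]
Take $\theta_0,\delta_0$ for $\beta=3/4$. As $\varepsilon\to0$, the infimum of $\cE(K)$ over all $\delta\in[\theta_0\varepsilon,\delta_0]$ and all terminal-state filters has order $\varepsilon^{4/5}$. This order is attained by $K^\circ$ when $\delta\asymp\varepsilon^{4/5}$, and by no terminal-state filter at windows of any other order in that range.
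\end{corollary}

\begin{proof}
If $\varepsilon^a\le\delta$, then $\theta\ge\delta^{1-1/a}$ is large and $\varepsilon^2\delta^{-3/2}\le\delta^{2/a-3/2}$. The last exponent exceeds $1/2$, so we may choose $\beta$ below it. The minimum in (a) is then its first term, and the two rates follow. For the last assertions, note that $\delta^{3/4}\ge\varepsilon^{3/4}\gg\varepsilon^{4/5}$, and that $\delta$ and $\varepsilon^2\delta^{-3/2}$ cross at $\delta=\varepsilon^{4/5}$.
\end{proof}

\begin{remark}[Why the initial law must vary]\label{rem:prior}
For a single prior $\nu$, the infimum of the error over reduced filters is zero. Let $\iota$ be a Borel bijection from the set of words onto a Borel set that is null for $\nu$ and for Lebesgue measure. Write $[x]$ for the unit mass at $x$. For $b,b'>0$ set
\[
  K(z)(\iota(u),\cdot):=\pi^\nu(uz)+b[\iota(uz)],
\]
and set $K(z)(x,\cdot):=b'(\pi^\nu(z)+b[\iota(z)])$ for all other $x$. The posteriors are absolutely continuous. By induction on the length of $w$, the output tends to $(\pi^\nu(w)+b[\iota(w)])/(1+b)$ as $b'\to0$. Now let $b\to0$. Thus a lower bound for arbitrary kernels needs some uniformity in $\nu$.
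\end{remark}

For nonzero finite positive measures, the Bayes quotient inequality \cite[Lemma~3.4]{ZZ} reads $\mu(1)\|\mu/\mu(1)-\mu'/\mu'(1)\|_{\TV}\le2\|\mu-\mu'\|_{\TV}$. It gives
\begin{equation}
  \cE(K)\le2\sup_\nu\max_{l\le T/\delta}\E^Q\|\nu\sS(w)-\nu K(w)\|_{\TV},
  \label{eq:bayes}
\end{equation}
which we use for the upper bounds. The lower bounds concern the normalized filters directly. From now on $\delta$ is small enough that Lemma~\ref{lem:block}(a) controls the factor $e^{C\delta a^2}$ in \eqref{eq:Gone}.

\subsection{Dependence Between Blocks}

\begin{proposition}\label{prop:star}
$\cE(K^*)\le C\eta/\sqrt\delta=C\varepsilon^2\delta^{-3/2}$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We bound the dependence of one observation on its past. Fix the slow path. Let $\rho$ denote the joint density of the observations and $q$ the density of $z_{k+1}$. Given $Y_{t_k}=y$, the word $u=(z_1,\dots,z_k)$ and the letter $z=z_{k+1}$ are independent. Call their conditional densities $p_y$ and $q_y$. Then
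\begin{equation}
  \rho(uz)-\rho(u)q(z)=\frac12\iint(p_y-p_{y'})(u)\,(q_y-q_{y'})(z)\,\gamma(\mathrm dy)\gamma(\mathrm dy').
  \label{eq:cov}
\end{equation}
Given $Y_{t_k}=y$, the vector $(H_k,\dots,H_1)$ has the law of $\bH^y$ for the reversed slow path. The squared Hellinger distance is jointly convex, and
\[
  \bigl\|\sqrt{L(\ba)}-\sqrt{L(\ba')}\bigr\|_2^2=2\bigl(1-e^{-|\ba-\ba'|_\delta^2/8}\bigr)\le\tfrac14|\ba-\ba'|_\delta^2 .
\]
So Lemma~\ref{lem:block}(c) gives
\[
  \|\sqrt{p_y}-\sqrt{p_{y'}}\|_2^2\le\tfrac14\E|\bH^y-\bH^{y'}|_\delta^2\le C\eta\,e^{C(|y|+|y'|)}.
\]
Differentiating $q_y$ in $y$ and using \eqref{eq:Gone} with Lemma~\ref{lem:block}(a),(c), we also get
\[
  \|(q_y-q_{y'})/\sqrt q\|_2^2\le C\eta\,e^{(y^2+y'^2)/8}.
\]
In \eqref{eq:cov}, factor $p_y-p_{y'}$ as a difference of squares and apply Cauchy--Schwarz. Since $\iint(\sqrt{p_y}+\sqrt{p_{y'}})^2\dd\gamma\dd\gamma\le4\rho(u)$, we obtain
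\[
  \E^Q\frac{(\rho(uz)-\rho(u)q(z))^2}{\rho(u)q(z)}
  \le\iint\|\sqrt{p_y}-\sqrt{p_{y'}}\|_2^2\,\Bigl\|\frac{q_y-q_{y'}}{\sqrt q}\Bigr\|_2^2\dd\gamma\dd\gamma\le C\eta^2 .
\]

\emph{Step 2.} We sum over the blocks. Relative entropy is bounded by the chi-square divergence. By the chain rule, the relative entropy of $\rho(z_1,\dots,z_l)$ with respect to the product of its marginals is at most $Cl\eta^2$. By Pinsker's inequality their $L^1(Q)$ distance is at most $C\eta/\sqrt\delta$.

Now multiply each of the two densities by $\varphi(X_{t_l})$ and average over the slow path. The first gives $\nu\sS(w)\varphi$. The $k$th marginal depends on the path only through $I_k$, so by the Markov property the second gives $\nu K^*(w)\varphi$. Apply \eqref{eq:bayes}.
\end{proof}

For a frozen slow state we need the leading term of this dependence.

\begin{lemma}\label{lem:cut}
Fix $x$, and let $\rho$ be the density of the observations for the slow path $\bx\equiv x$. There is $\tau>0$ such that, as $\delta\to0$ and $\theta\to\infty$,
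\[
  \Bigl\|\frac{\rho(uv)}{\rho(u)\rho(v)}-1-\frac{\gamma(\chi^2)}{\kappa(x)^2}\,\eta\,u_{\rm last}v_{\rm first}\Bigr\|_2=o(\eta),
\]
uniformly over lengths of $u$ and $v$ with sum at most $\tau/\delta$. Here $u_{\rm last}$ and $v_{\rm first}$ are the letters next to the cut.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(x)$ and $p_y(w):=\E L(\bH^y;w)$. All estimates below are uniform in the length of $w$.

\emph{Step 1.} We expand $\partial_yp_y=\E[DL(\bH^y)\partial_y\bH^y]$. For small $\tau$, the bounds \eqref{eq:L}, \eqref{eq:exp} and Lemma~\ref{lem:block}(c) give
\begin{equation}
  \|\partial_yp_y\|_4\le C\sqrt\eta\,e^{y^2/16}.
  \label{eq:dom}
\end{equation}
Fix $y$. By the same bounds, the coordinates $k\ge2$ of $\partial_y\bH^y$ contribute $O(\sqrt\eta\,e^{-\kappa_0\theta})$ in $L^4(Q)$. With $U:=\theta\,\partial_yH_1^y$, which has bounded moments, the first coordinate contributes
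\begin{equation}
  \sqrt\eta\;\E\bigl[U\,(z_1-\sqrt\delta H_1^y)\,L(\bH^y;w)\bigr].
  \label{eq:first}
\end{equation}
Let $Y'$ be a stationary fast process that is independent of $W^Y$ on $[0,\delta]$ and is driven by $W^Y$ afterwards. Its block functionals $\bH'$ are independent of $U$, and $\E L(\bH')=\rho$. For $k\ge2$ we have $|H_k^y-H_k'|\le|Y_\delta-Y'_\delta|e^{-\kappa\theta(k-2)}$. Hence $|\bH^y-\bH'|_\delta=O(\sqrt\delta)$ in every $L^p$. By \eqref{eq:L}, \eqref{eq:exp} and H\"older's inequality, \eqref{eq:first} equals $\sqrt\eta\,(z_1\rho\,\E U+O(\sqrt\delta))$ in $L^4(Q)$. Lemma~\ref{lem:block}(d) now gives
\[
  \bigl\|\eta^{-1/2}\partial_yp_y-\kappa^{-1}\chi'(y)z_1\rho\bigr\|_4\to0 .
\]

\emph{Step 2.} We integrate this in $y$. We have $p_y-\rho=\int\gamma(\mathrm dy')\int_{y'}^y\partial_rp_r\dd r$, and the same formula recovers $\chi$ from $\chi'$. Lemma~\ref{lem:lik} gives $\|1/\rho\|_4\le C$. Dominated convergence, justified by \eqref{eq:dom}, yields
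\begin{equation}
  f(y,w):=\frac{p_y(w)}{\rho(w)}-1=\sqrt\eta\,\bigl(\kappa^{-1}\chi(y)z_1+o(1)\bigr)\quad\text{in }L^2(\gamma\otimes Q).
  \label{eq:f}
\end{equation}
Let $u^{\rm rev}$ be the reversed word. The Markov property at the cut and reversibility give
\[
  \frac{\rho(uv)}{\rho(u)\rho(v)}-1=\int f(y,u^{\rm rev})f(y,v)\,\gamma(\mathrm dy).
\]
By Cauchy--Schwarz in $y$ and the independence of $u$ and $v$ under $Q$, this bilinear expression has $L^2(Q)$ norm at most the product of the $L^2(\gamma\otimes Q)$ norms of its factors. Substituting \eqref{eq:f} proves the lemma.
\end{proof}

\subsection{Terminal-State Likelihoods}

\begin{lemma}\label{lem:mid}
Let $\bar x:=(x+x')/2$. For $j=1,2$,
\[
  \Bigl\|\frac{\partial_x^jg(x,\cdot)}{\sqrt{g(x,\cdot)}}\Bigr\|_2\le C\sqrt\delta,\qquad
  \Bigl\|\frac{\hat g(x,x',\cdot)-g(\bar x,\cdot)}{\sqrt{g(\bar x,\cdot)}}\Bigr\|_2\le C\sqrt\delta\,\bigl(\delta+|x-x'|^2\bigr).
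\]
Both bounds remain true with the supremum over $|z|\le1$ in place of $\|\cdot\|_2$.
\end{lemma}

\begin{proof}
The first bound follows from the chain rule, \eqref{eq:Gone}, and Lemma~\ref{lem:block}(a),(b) with $\bb\equiv1$.

For the second, write the Brownian bridge from $x$ to $x'$ on $[0,\delta]$ as $\bar x+\bb$. Put $\Phi(\lambda):=\E\,G(\cdot,H_1(\bar x+\lambda\bb))$, where the expectation includes $\bb$. Then $\Phi(0)=g(\bar x,\cdot)$ and $\Phi(1)=\hat g(x,x',\cdot)$. The time reversal of $\bb$ has the law of $-\bb$, and reversing the slow path does not change the law of $H_1$. Hence $\Phi$ is even and $\Phi'(0)=0$. The estimates used for the first bound give
\[
  \|\Phi''(\lambda)/\sqrt{g(\bar x,\cdot)}\|_2\le C\sqrt\delta\,\E\|\bb\|_\infty^2\le C\sqrt\delta\,(\delta+|x-x'|^2),
\]
and Taylor's formula finishes the proof. For the pointwise versions, use \eqref{eq:Gpoint} instead of \eqref{eq:Gone}.
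\end{proof}

\begin{proposition}\label{prop:circ}
$\cE(K^\circ)\le C(\delta+\varepsilon^2\delta^{-3/2})$.
\end{proposition}

\begin{proof}
By \eqref{eq:bayes} and the proof of Proposition~\ref{prop:star}, it suffices to show that $\E^Q\|\nu K^*(w)-\nu K^\circ(w)\|_{\TV}\le C\delta$ for words of length $l$ with $t:=l\delta\le T$.

\emph{Step 1.} We replace $\hat g(X_{t_{k-1}},X_{t_k},z_k)$ by $g(\bar X_k,z_k)$, where $\bar X_k:=(X_{t_{k-1}}+X_{t_k})/2$. Given the slow path, Lemma~\ref{lem:mid} bounds the relative entropy between the two product densities by $C\delta\sum_k(\delta+|X_{t_k}-X_{t_{k-1}}|^2)^2$. This has mean at most $C\delta^2$. By Pinsker's inequality the replacement costs $C\delta$.

\emph{Step 2.} We replace $\bar X_k$ by $X_{t_k}$. Condition on $X_0$ and $X_t$. The vectors $(\bar X_k)_{k\le l}$ and $(X_{t_k})_{k\le l}$ are then Gaussian. The differences of their means and of their covariances satisfy
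\[
  |\mu_k|\le\delta|X_t-X_0|/t,\qquad|\Sigma_{jk}|\le2\delta,
\]
because the bridge covariance $r\wedge r'-rr'/t$ is $1$-Lipschitz in each variable.

Let $V^\lambda$, $0\le\lambda\le1$, be Gaussian with linearly interpolated mean and covariance. Let $\Psi(v):=\prod_kg(v_k,z_k)$, which is in $C_b^2(\R^l)$ for each word. Gaussian interpolation gives
\[
  \frac{\mathrm d}{\mathrm d\lambda}\E\Psi(V^\lambda)
  =\E\Bigl[\Psi\cdot\Bigl(\sum_k\mu_k\ell_k+\frac12\sum_{j\ne k}\Sigma_{jk}\ell_j\ell_k+\frac12\sum_k\Sigma_{kk}\ell_k'\Bigr)\Bigr],
\]
where $\ell_k:=(\partial_xg/g)(v_k,z_k)$ and $\ell_k':=(\partial_x^2g/g)(v_k,z_k)$, and everything is evaluated at $v=V^\lambda$.

For fixed $v$, the measure $\Psi\dd Q$ is a probability under which the pairs $(\ell_k,\ell_k')$ are independent. They are centered because $\int g(x,z)\gamma(\mathrm dz)=1$, and their second moments are at most $C\delta$ by Lemma~\ref{lem:mid}. By orthogonality, the three sums have $L^2(\Psi\dd Q)$ norms at most
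\[
  C\delta|X_t-X_0|/\sqrt t,\qquad C\delta t,\qquad C\delta\sqrt t .
\]
Integrating over the word, $\lambda$ and $(X_0,X_t)$ shows that this replacement also costs $C\delta$.
\end{proof}

\begin{proposition}\label{prop:terminal}
For small $\delta$ and large $\theta$, every terminal-state filter satisfies $\cE(K)\ge c\delta$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We expand the first posterior for two priors. By Lemma~\ref{lem:block}(d) and the mean value theorem, for large $\theta$ there is a point $x_0$ at which $x\mapsto\E H_1(\bx\equiv x)$ has derivative $b$ with $c\le|b|\le C$. Since $\partial_aG(z,0)=\sqrt\delta z$, the bound \eqref{eq:Gpoint} gives $\partial_xg(x_0,z)=\sqrt\delta\,bz+O(\delta)$ for $|z|\le1$.

Let $\nu_1$ be the unit mass at $x_0$, and let $\nu_2:=\mathcal N(x_0,\delta)$. Write $X_\delta=x_0+\sqrt\delta\,r$. Under $\nu_i$, the variable $r$ has the $\mathcal N(0,i)$ density $\phi_i$, and
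\[
  \E\bigl[(X_0+X_\delta)/2-x_0\mid r\bigr]=c_i\sqrt\delta\,r,\qquad c_1=\tfrac12,\quad c_2=\tfrac34 .
\]
By Lemma~\ref{lem:mid} and Taylor's formula at $x_0$, the posterior density of $r$ is
\begin{equation}
  f_i(r,z)=\phi_i(r)\,\frac{g(x_0,z)}{s_{\nu_i}(z)}\,\bigl(1+c_i\delta\,b\,rz+O(\delta^{3/2})\bigr),\qquad|r|,|z|\le1 .
  \label{eq:post}
\end{equation}
In particular it is bounded above and away from zero on this square.

\emph{Step 2.} We compare this with a terminal-state filter, and we may assume $\cE(K)\le\delta$. The absolutely continuous part of $\bar\pi^{\nu_i}(z)$, in the variable $r$, has a density of the form
\[
  \bar f_i(r,z)=a_i(r)\,\tilde g(x_0+\sqrt\delta r,z)/m_{\nu_i}(z).
\]
By \eqref{eq:error}, $\iint_{[-1,1]^2}|f_i-\bar f_i|\dd r\dd z\le C\cE(K)$. By averaging, there are $r,z\in[\frac12,1]$ and $r',z'\in[-1,-\frac12]$ such that $|f_i-\bar f_i|\le C\cE(K)$ for both $i$ at all four points of $\{r,r'\}\times\{z,z'\}$. At these points $\bar f_i>0$ and $\log\bar f_i=\log f_i+O(\cE(K))$.

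Take the alternating sum over the four points. For $\log(\bar f_1/\bar f_2)$ it vanishes, because $\tilde g$ cancels and what remains is a function of $r$ plus a function of $z$. For $\log(f_1/f_2)$, by \eqref{eq:post}, it equals $-\frac14\delta b(r-r')(z-z')+O(\delta^{3/2})$. Hence $c\delta\le C\cE(K)+C\delta^{3/2}$.
\end{proof}

\subsection{Constraints on an Accurate Reduced Filter}

Suppose that Theorem~\ref{thm:main}(a) fails. Then there is a sequence of parameters with $\delta\to0$ and $\theta\to\infty$, together with reduced filters $K$ and numbers $\zeta>0$, such that
\begin{equation}
  \cE(K)\le\zeta,\qquad\zeta=o(\eta/\sqrt\delta),\qquad\zeta=o(\delta^\beta).
  \label{eq:contra}
\end{equation}
All limits below are taken along this sequence. Fix $\tau\le T$, depending on $\beta$, small enough for Lemma~\ref{lem:cut} at $x=\pm2$ and for the finitely many exponents at which Lemma~\ref{lem:lik} is used. Put
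\[
  N:=\lfloor\tau/(4\delta)\rfloor,\qquad\Xi:=\sqrt N\,\eta,\qquad\langle U\rangle:=1\wedge\frac{|U|}{\Xi}.
\]
Then $\zeta=o(\Xi)$ and $\Xi=o(\sqrt\delta)$, and $\langle\cdot\rangle$ is subadditive. All words will have length at most $4N$, and all estimates are uniform in that length.

Let $\nu_\pm$ be the uniform law on $\pm[\Lambda,2\Lambda]$. Let $\rho_\pm$ be the observation density for the slow path $\bx\equiv\pm2$. Choose $\Lambda$, depending on $\zeta$, so large that
\begin{equation}
  \Prob\Bigl(\sup_{t\le T}|W^X_t|\ge\Lambda/2\Bigr)\le\zeta,\qquad
  \E^Q\|\nu_\pm\sS(w)-\rho_\pm(w)\nu_\pm\|_{\TV}\le\zeta .
  \label{eq:far}
\end{equation}
To see that this is possible, drive the true and frozen models by the same $Y_0,W^Y$ and $\xi_k$. Their observations agree unless $X$ enters $[-2,2]$. The frozen observations are independent of $X$, and $\|\nu_\pm P_t-\nu_\pm\|_{\TV}\le C/\Lambda$ for $t\le T$.

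Write $s_\pm:=s_{\nu_\pm}$, $m_\pm:=m_{\nu_\pm}$ and $d_\pm(u):=\|\bar\pi^{\nu_\pm}(u)-\nu_\pm\|_{\TV}$. By \eqref{eq:contra} and \eqref{eq:far},
\begin{equation}
  \|s_\pm-\rho_\pm\|_1\le\zeta,\qquad\E^Q[s_\pm d_\pm]\le3\zeta .
  \label{eq:d}
\end{equation}
The next lemma recovers ratios of normalizing constants from the accuracy of the normalized filter.

\begin{lemma}\label{lem:odds}
Under $Q$, we have $\log(m_+/m_-)-\log(\rho_+/\rho_-)=O_P(\zeta)$. Moreover, uniformly over all priors $\alpha$,
\begin{equation}
  \E^Q\Bigl[1\wedge\Bigl|\frac{m_\alpha}{m_\pm}-\frac{s_\alpha}{s_\pm}\Bigr|\Bigr]\le C\zeta^{1/(2\beta)}=o(\sqrt\delta).
  \label{eq:ratio}
\end{equation}
\end{lemma}

\begin{proof}
For priors $\alpha,\alpha'$, put $F_{\alpha,\alpha'}:=\log(m_\alpha/s_\alpha)-\log(m_{\alpha'}/s_{\alpha'})$.

\emph{Step 1.} We first treat \emph{separated} priors. By this we mean that for some half-line $B$ and all $t\le T$, both $\alpha P_t(B)$ and $\alpha'P_t(B^c)$ are at most $\zeta$. Start both filters from $(\alpha+\alpha')/2$. By linearity their outputs are
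\[
  (1-p)\pi^\alpha+p\pi^{\alpha'}\quad\text{and}\quad(1-\bar p)\bar\pi^\alpha+\bar p\bar\pi^{\alpha'},
  \qquad p:=\frac{s_{\alpha'}}{s_\alpha+s_{\alpha'}},\quad\bar p:=\frac{m_{\alpha'}}{m_\alpha+m_{\alpha'}}.
\]
Evaluate them on $B$. This shows that $|p-\bar p|$ is at most $2\pi^\alpha(B)+2\pi^{\alpha'}(B^c)$ plus the three total variation errors for the priors $\alpha$, $\alpha'$ and $(\alpha+\alpha')/2$. The observation density of each of these priors is at least $s_\alpha\wedge s_{\alpha'}$. Therefore $\E^Q[(s_\alpha\wedge s_{\alpha'})|p-\bar p|]\le7\zeta$.

The log-odds of $p$ and $\bar p$ differ by $|F_{\alpha,\alpha'}|$. The derivative of the logistic function changes by a factor of at most $3$ over a unit interval, so $|p-\bar p|\ge\frac13p(1-p)(1\wedge|F_{\alpha,\alpha'}|)$. Hence
\begin{equation}
  \E^Q\bigl[\omega\,(1\wedge|F_{\alpha,\alpha'}|)\bigr]\le21\zeta,\qquad\omega:=(s_\alpha\wedge s_{\alpha'})\,p(1-p).
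  \label{eq:weighted}
\end{equation}
By Lemma~\ref{lem:lik}, any prescribed moment of $1/\omega$ is bounded when $\tau$ is small. The priors $\nu_+,\nu_-$ are separated, so $F_{\nu_+,\nu_-}=O_P(\zeta)$. Also $\log(s_\pm/\rho_\pm)=O_P(\zeta)$, by \eqref{eq:d} and the moment bound on $1/\rho_\pm$. This proves the first assertion.

\emph{Step 2.} We now treat an arbitrary $\alpha$. Let $\alpha_-$ and $\alpha_+$ be its normalized restrictions to $(-\infty,0]$ and $(0,\infty)$, omitting a restriction of mass zero. The ratio $m_\alpha/s_\alpha$ lies between the corresponding ratios for $\alpha_-$ and $\alpha_+$. Thus
\[
  |F_{\alpha,\nu_\pm}|\le|F_{\alpha_-,\nu_+}|+|F_{\alpha_+,\nu_-}|+|F_{\nu_+,\nu_-}|,
\]
and all three pairs on the right are separated by \eqref{eq:far}. The integrand in \eqref{eq:ratio} is at most $W(1\wedge|F_{\alpha,\nu_\pm}|)$, where $W:=2(1+s_\alpha/s_\pm)$. Let $\varrho:=1/(2\beta)<1$. For each separated pair, H\"older's inequality gives
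\[
  \E^Q[W(1\wedge|F|)]\le\bigl(\E^Q[\omega(1\wedge|F|)]\bigr)^\varrho\,\|W\omega^{-\varrho}\|_{1/(1-\varrho)}\le C\zeta^\varrho,
\]
by \eqref{eq:weighted} and Lemma~\ref{lem:lik}. Finally, $\zeta^\varrho=o(\sqrt\delta)$ by \eqref{eq:contra}.
\end{proof}

For a positive function $A$ on words, define its \emph{defect}
\[
  D_A(u,v):=\log A(uv)-\log A(u)-\log A(v).
\]
By Lemma~\ref{lem:cut}, inserting a letter at the front of $v$ changes $D_{\rho_\pm}(u,v)$ by order $\eta$. The next lemma shows that the defect of the reduced filter is less sensitive.

\begin{lemma}\label{lem:insert}
Fix a word $u$, and let the letter $z$ and the word $v$ have joint law $Q$. Then, uniformly in $u$,
\[
  \E^Q\bigl\langle D_{m_\pm}(u,zv)-D_{m_\pm}(u,v)\bigr\rangle\le o(\sqrt\delta)+C\,d_\pm(u)\sqrt\delta/\Xi .
\]
\end{lemma}

\begin{proof}
Take the sign $+$ and write $d=d_+(u)$. The Jordan decomposition gives $\bar\pi^{\nu_+}(u)=\nu_++\frac d2(\alpha-\alpha')$, with priors $\alpha,\alpha'$ that depend only on $u$. Put $R_\alpha:=m_\alpha/m_+$ and $R^*_\alpha:=s_\alpha/s_+$. Since $K(uv)=K(u)K(v)$,
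\begin{equation}
  D_{m_+}(u,v)=\log\Bigl(1+\frac d2\bigl(R_\alpha(v)-R_{\alpha'}(v)\bigr)\Bigr),
  \label{eq:Dm}
\end{equation}
and the same formula holds with $zv$ in place of $v$. Lemma~\ref{lem:lik} and H\"older's inequality give
\begin{equation}
  \E^QR^*_\alpha\le C,\qquad\E^Q|R^*_\alpha(zv)-R^*_\alpha(v)|\le C\sqrt\delta,
  \label{eq:Rstar}
\end{equation}
and likewise for $\alpha'$.

Call $(z,v)$ bad if, at $v$ or at $zv$, one of $|R_\alpha-R^*_\alpha|$, $|R_{\alpha'}-R^*_{\alpha'}|$ and $d(1+R^*_{\alpha'})$ exceeds $1$. By \eqref{eq:ratio}, \eqref{eq:Rstar} and Markov's inequality, this has probability at most $o(\sqrt\delta)+Cd$. Otherwise both arguments of the logarithm in \eqref{eq:Dm} are at least $1/2$, so
\[
  |D_{m_+}(u,zv)-D_{m_+}(u,v)|\le d\,|R_\alpha(zv)-R_\alpha(v)|+d\,|R_{\alpha'}(zv)-R_{\alpha'}(v)|.
\]
By \eqref{eq:ratio} and \eqref{eq:Rstar}, the integral of the right side off the bad event is at most $Cd\sqrt\delta$. Divide by $\Xi$ and add the probability of the bad event. The term $Cd$ is absorbed because $\Xi\le\sqrt\delta$ eventually.
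\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (b) and (c) are Propositions~\ref{prop:star}, \ref{prop:circ} and \ref{prop:terminal}. To prove (a), we derive a contradiction from \eqref{eq:contra}.

\emph{Step 1.} We construct a rearrangement of the observations. Let $w$ have law $Q$ and length $4N$, and split it into $N$ consecutive groups of four letters. If the $i$th group is $(z_1,z_2,z_3,z_4)$, put
\[
  \sigma_i:=(z_2-z_3)(z_1-z_4)\,\mathbf 1_{\{|z_2|\le1,\ |z_3|\le1\}}.
\]
Exchanging the two middle letters preserves $Q$ and changes the sign of $\sigma_i$. Mark each group independently with probability $N^{-1/2}$. Form $w'$ by making this exchange in every marked group with $\sigma_i<0$. The first $i$ groups of $w'$ then have density
\[
  J_i:=\prod_{j\le i}\bigl(1+N^{-1/2}\operatorname{sgn}\sigma_j\bigr),\qquad\|J_i\|_2^2\le(1+1/N)^N\le3 .
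\]
In particular, for every set $B$ of words,
\begin{equation}
  \Prob(w'\in B)\le\sqrt{3\,Q(B)}.
  \label{eq:contig}
\end{equation}

Perform the exchanges from left to right. Just before group $i$ is treated, write the current word as $uzz'v$, where $z,z'$ are the middle letters of that group. This word has density $J_{i-1}$ and is independent of the $i$th mark. The prefix $u$ consists of the first $4i-3$ letters of $w'$. The remainder $(z,z',v)$ has law $Q$ and is independent of $u$. For any positive function $A$ on words, the definition of the defect gives
\begin{equation}
\begin{aligned}
  \log\frac{A(uzz'v)}{A(uz'zv)}
  &=\bigl[D_A(u,zz'v)-D_A(u,z'zv)\bigr]\\
  &\quad+\bigl[D_A(z,z'v)-D_A(z,v)\bigr]-\bigl[D_A(z',zv)-D_A(z',v)\bigr].
\end{aligned}
\label{eq:swap}
\end{equation}

\emph{Step 2.} We show that the true likelihoods change by order $\Xi$. Let $c_\pm:=\gamma(\chi^2)/\kappa(\pm2)^2$. For $A=\rho_\pm$, each defect in \eqref{eq:swap} is $\log(1+\Delta)$, where $\Delta$ is expanded in Lemma~\ref{lem:cut} and $\|\Delta\|_2\le C\eta$. Since $\Xi\le1$,
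\[
  \langle\log(1+\Delta)-\Delta\rangle\le1\wedge(4\Delta^2/\Xi)\le2|\Delta|/\sqrt\Xi .
\]
The right side has $L^2(Q)$ norm $O(\eta/\sqrt\Xi)=o(\eta/\Xi)=o(N^{-1/2})$. The remainder in Lemma~\ref{lem:cut}, divided by $\Xi$, is also $o(N^{-1/2})$ in $L^2(Q)$. By Cauchy--Schwarz, both have mean $o(N^{-1/2})$ under the density $J_{i-1}$.

The six leading terms in \eqref{eq:swap} add up to $c_\pm\eta(z-z')(u_{\rm last}-v_{\rm first})$. This equals $c_\pm\eta\sigma_i$ whenever an exchange takes place, with $\sigma_i$ computed from $w$. There are $N$ groups, each marked with probability $N^{-1/2}$, so the total remainder $U$ satisfies $\E\langle U\rangle=o(1)$. Let $\sigma^-$ denote the negative part of $\sigma$. The sum of $\sigma_i^-$ over the marked groups has mean $\sqrt N\,\E\sigma_1^-$ and variance $O(\sqrt N)$. Therefore
\begin{equation}
  \log\frac{\rho_\pm(w')}{\rho_\pm(w)}=c_\pm\,\Xi\,\E\sigma_1^-+o_P(\Xi).
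  \label{eq:true}
\end{equation}

\emph{Step 3.} We show that the reduced normalizing constants change by $o_P(\Xi)$. For $M\ge1$, let $B_M$ be the set of words of length $4N$ such that
\[
  J_{i-1}\le M\,s_\pm(z_1,\dots,z_{4i-3})\quad\text{for both signs and all }i\le N .
\]
Under $Q$, the sequence $(J_i)$ is a nonnegative martingale of mean one. The sequence $s_\pm(z_1,\dots,z_k)$ is a positive martingale in $k$, so its reciprocal is a submartingale, with bounded mean by Lemma~\ref{lem:lik}. Doob's inequality at level $\sqrt M$ gives $Q(B_M^c)\le CM^{-1/2}$. By \eqref{eq:contig}, $\Prob(w'\notin B_M)\le CM^{-1/4}$.

Fix $M$ and apply \eqref{eq:swap} with $A=m_\pm$. By passing through the words $z'v$, $v$ and $zv$, we write the first bracket as a signed sum of four differences of the kind treated in Lemma~\ref{lem:insert}. On $\{w'\in B_M\}$ the prefix satisfies $J_{i-1}\le Ms_\pm(u)$, and \eqref{eq:d} gives
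\[
  \E\bigl[d_\pm(u)\mathbf 1_{\{J_{i-1}\le Ms_\pm(u)\}}\bigr]\le M\,\E^Q[s_\pm d_\pm]\le3M\zeta .
\]
The other two brackets are differences of the same kind, with the one-letter prefixes $z$ and $z'$. An exchange requires $|z|,|z'|\le1$, and $s_\pm\ge1/2$ at such letters. So \eqref{eq:d} gives $\E[d_\pm(z)\mathbf 1_{\{|z|\le1\}}]\le6\zeta$, and the same for $z'$.

Apply Lemma~\ref{lem:insert} conditionally on the relevant prefix, and sum over the groups. Since $\zeta=o(\Xi)$ and $N\delta\le\tau$,
\[
  \E\Bigl[\mathbf 1_{\{w'\in B_M\}}\Bigl\langle\log\frac{m_\pm(w')}{m_\pm(w)}\Bigr\rangle\Bigr]
  \le\sqrt N\Bigl(o(\sqrt\delta)+CM\sqrt\delta\,\frac\zeta\Xi\Bigr)=o(1).
\]
Letting $M\to\infty$ gives
\begin{equation}
  \log\frac{m_\pm(w')}{m_\pm(w)}=o_P(\Xi).
  \label{eq:red}
\end{equation}

\emph{Step 4.} We compare the two. Let $F:=\log(\rho_+/\rho_-)-\log(m_+/m_-)$. Lemma~\ref{lem:odds} gives $F(w)=o_P(\Xi)$, and then \eqref{eq:contig} gives $F(w')=o_P(\Xi)$. On the other hand, \eqref{eq:true} and \eqref{eq:red} give
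\[
  F(w')-F(w)=(c_+-c_-)\,\Xi\,\E\sigma_1^-+o_P(\Xi).
\]
Here $\E\sigma_1^->0$, and $c_+\ne c_-$ by Assumption~\ref{ass}. This contradiction proves (a).
\end{proof}

\section{Discussion and Concluding Remarks}
\label{sec:discussion}

In the model studied here, incomplete averaging inside a block is not what limits dimension reduction, since the exact one-block likelihood accounts for it. What remains is the fast state shared by two neighbouring blocks. For a frozen slow state it gives their normalized observations a correlation of order $\varepsilon^2/\delta$, whose size depends on that state. The full filter uses this information and a reduced recursion cannot. Balancing this loss against the cost $\delta$ of a terminal-state likelihood gives the physical window $\tau_f^{4/5}\tau_s^{1/5}$, where $\tau_f$ and $\tau_s$ are the fast and slow time scales. As in \cite{ZZ}, the window is chosen for agreement with the full filter on the same data, and not for estimation risk.

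The result has three restrictions. First, the lower bounds use total variation and the worst case over all priors: concentrated priors give the term $\delta$, and widely spread ones give the term $\varepsilon^2\delta^{-3/2}$. They do not exclude faster convergence for a fixed prior or in the bounded-Lipschitz distance of \cite{ZZ}, although the upper bounds hold in that distance too. Second, the upper bounds are proved for \eqref{eq:signal}--\eqref{eq:obs} with the fast factor started in equilibrium, and not for the fully coupled systems of \cite{ZZ}. Third, for windows $\delta=\varepsilon^{1-o(1)}$ the upper and lower bounds agree only up to an arbitrarily small power of $\varepsilon$. It would also be of interest to find the optimal error for filters that may keep a fixed number of past observations.

\end{document}
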